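# A One-Supermartingale Proof of Vanishing Internal Regret in Multi-Player Multi-Armed Bandit Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maghsudi and Stańczak model joint channel selection and power control as an adversarial bandit game. Their main result states that an exponential-weights strategy, NR-BEWAS, has internal regret $O((nN^2\ln N)^{2/3})$ over $n$ trials with $N$ actions, and that empirical play approaches the set of correlated equilibria. We give a short, self-contained proof for the same strategy and parameters, with the smaller bound $O((nN)^{2/3}(\ln N)^{1/3})$. The proof follows one scalar process: the exponential of the true regret of a pair of actions, divided by the weight of that pair. It needs no external-regret theorem, no reduction and no martingale concentration inequality. We also show that two companion claims, on unknown horizons and on a perturbed-leader strategy, are false as printed. The same argument proves corrected versions of both.

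**Index Terms.** Adversarial bandits, correlated equilibrium, exponential weights, internal regret, supermartingale.

## I. Introduction

### A. Bandit Games and Wireless Resource Allocation

In a multi-armed bandit problem, a player repeatedly chooses one of finitely many actions and sees the reward of that action only. A transmitter in a network without infrastructure is in this position. Its action is a channel together with a power level, and its reward depends on fading and on the unseen choices of other transmitters.

For this setting, Maghsudi and Stańczak [1] propose two strategies, NR-BEWAS and NR-BFPLS. Their central result is Proposition 3 of [1], which bounds the internal regret of NR-BEWAS, together with Corollary 1 of [1], which gives convergence to the set of correlated equilibria. We call these two statements the *main theorem*.

### B. Existing Analyses of Internal Regret

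The proof in [1] quotes a bandit external-regret theorem from [2] and applies the conversion of Stoltz and Lugosi [3]. A further theorem from [2] then gives the equilibrium statement. The first two results do not combine directly: NR-BEWAS never samples the virtual actions to which the bandit theorem is applied, and exploration destroys the fixed-point identity behind the conversion.

The closest complete analysis that we know is by Cesa-Bianchi, Lugosi and Stoltz [4], who obtain the rate $n^{2/3}$ for this type of strategy under partial monitoring. They first prove a pathwise bound on the estimated regret. They then use Bernstein's inequality for martingales to control its random terms and to return to the true regret. Rates of order $\sqrt n$ are obtained in [5], [6] and [7] for different strategies, which run one learner per action. The high-probability bound of [7] rests on implicit exploration and a separate martingale analysis of the estimates.

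Several ideas used below come from earlier work. Luo and Schapire [8] derive high-probability bounds directly from a potential under full information. Our one-step quantity is a close relative of the objective of Foster, Rakhlin, Sekhari and Sridharan [9], who also put the difference of two estimates in a single exponent. Section IV uses the optimistic bias of Exp3.P [10], the use of stationarity to control estimates as in [5] and [6], and the Hessian bound of Abernethy, Lee and Tewari [11]. Everything needed is proved here.

### C. Our Contribution

- We prove the main theorem without splitting the regret into an estimated regret and an estimation error. One application of $e^x\le1+x+x^2$ to one process replaces both the pathwise bound and the concentration arguments.
- The bound holds against non-oblivious opponents, in expectation and with an exponential tail. Its dependence on $N$ is better than that claimed in [1].
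- The same computation applies to the regret of the actions actually drawn. The equilibrium statement therefore needs no further concentration step.
- Propositions 4 and 5 of [1] cannot be proved, since both strategies can have linear regret with two actions. We give the counterexamples and prove corrected statements.

### D. Paper Structure

Section II fixes the model. Section III states the main theorem and treats unknown horizons. Section IV concerns the perturbed leader, and Section V concludes. The regret bound of the main theorem is proved in Appendices A and B. Appendices C and D serve only the companion claims.

## II. Multi-Player Multi-Armed Bandit Games

### A. Notions of Regret

Fix a player with $N\ge2$ actions. Let $\mathcal F_{t-1}$ be the history of the whole game before trial $t$, and write $\mathrm E_t=\mathrm E[\,\cdot\mid\mathcal F_{t-1}]$. At trial $t$, the opponents and the environment determine a reward vector $g_t\in[0,1]^N$, whose law may depend arbitrarily on the history. Given the history, the player draws $I_t$ from a distribution $(p_{1,t},\dots,p_{N,t})$, independently of $g_t$, and observes $g_t(I_t)$.

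The letters $a,b,c$ denote ordered pairs $(i\to j)$ with $i\ne j$. There are $M=N(N-1)$ such pairs.

**Definition 1.** For $a=(i\to j)$, let
$$
r_{a,t}=p_{i,t}\big(g_t(j)-g_t(i)\big),\qquad R_{a,n}=\sum_{t=1}^n r_{a,t}.\tag{1}
$$
The internal regret is $R_{\rm Int}=\max\{0,\max_aR_{a,n}\}$. The external regret is $R_{\rm Ext}=\max_j\sum_{i\ne j}R_{(i\to j),n}$, so that $R_{\rm Ext}\le NR_{\rm Int}$.

### B. Equilibrium

A set of equilibria refers to a fixed game. In statements about equilibria, and only there, we therefore assume that each player $k\in\{1,\dots,K\}$ has a mean payoff function $G^{(k)}$ with values in $[0,1]$ such that
$$
\mathrm E\big[g^{(k)}_t(i)\mid\mathcal F_{t-1},\mathbf I_t\big]=G^{(k)}(i,\mathbf I^-_{t,k}).
$$
Here $\mathbf I_t$ is the joint action, and $\mathbf I_{t,k}^-$ omits player $k$. The players randomize independently given the history. Noisy rewards are allowed.

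**Definition 2.** The set $\mathfrak C$ of correlated equilibria consists of the distributions $\pi$ on joint actions such that, for all $k$ and $i\ne j$,
$$
\sum_{\mathbf i:\ i^{(k)}=i}\pi(\mathbf i)\big(G^{(k)}(j,\mathbf i_k^-)-G^{(k)}(\mathbf i)\big)\le0.\tag{2}
$$

We write $\hat\pi_n$ for the empirical distribution of $\mathbf I_1,\dots,\mathbf I_n$.

### C. From Weights on Pairs to Mixed Strategies

Both strategies of [1] use the estimates
$$
\tilde g_t(i)=\frac{g_t(i)\,\mathbb 1\{I_t=i\}}{p_{i,t}},\qquad
\tilde r_{(i\to j),t}=p_{i,t}\big(\tilde g_t(j)-\tilde g_t(i)\big),\qquad
\tilde R_{a,t}=\sum_{s\le t}\tilde r_{a,s}.\tag{3}
$$
From past estimates they compute a positive probability vector $\delta_t$ on pairs, with $\delta_1$ uniform. Let $q_t$ be the stationary distribution of the Markov chain that moves from $i$ to $j\ne i$ with probability $\delta_{(i\to j),t}$. The player mixes $q_t$ with the uniform distribution, using an exploration rate $\gamma_t\in(0,1]$. With $e_1,\dots,e_N$ the standard basis, this reads
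$$
\sum_{i\ne j}\delta_{(i\to j),t}\,q_{i,t}(e_j-e_i)=0,\qquad
p_{i,t}=(1-\gamma_t)q_{i,t}+\beta_t,\qquad \beta_t:=\frac{\gamma_t}N\le\frac12.\tag{4}
$$
The first identity is the fixed-point equation of [1] and [3].

## III. No-Regret Bandit Exponential-Based Weighted Average Strategy

NR-BEWAS (Algorithm 1 of [1]) consists of (3) and (4) with the weights
$$
\delta_{a,t}=\frac{\exp(\eta_t\tilde R_{a,t-1})}{\sum_c\exp(\eta_t\tilde R_{c,t-1})}.\tag{5}
$$
For a known horizon $n$, the parameters prescribed in [1] are
$$
\eta_t=\eta=\Big(\frac{\ln N}{2Nn}\Big)^{2/3},\qquad
\gamma_t=\gamma=\Big(\frac{N^2\ln N}{4n}\Big)^{1/3}.\tag{6}
$$
If $n$ is so small that $\gamma>1$, the player may act arbitrarily.

**Proposition 1 (main theorem, regret).** *Let $B=(nN)^{2/3}(\ln N)^{1/3}$. For every $x\ge0$, NR-BEWAS with parameters (6) satisfies*
$$
\Pr\big(R_{\rm Int}>(10+2x)B\big)\le N^{-x}.\tag{7}
$$
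*In particular, $\mathrm E\,R_{\rm Int}\le13B\le13\,(nN^2\ln N)^{2/3}$.*

*Proof.* See Appendix B. ∎

**Remark 1.** A bound of this kind must be probabilistic. Take $N=2$ and $g_t\equiv(\frac12,1)$. With positive probability, action 1 is drawn at every trial. On this event $p_{1,t}\ge\frac12$ throughout, and $R_{\rm Int}\ge n/4$.

Different horizons give different runs of the strategy. The next statement holds however these runs are coupled.

**Corollary 1 (main theorem, equilibrium).** *A player who uses NR-BEWAS with parameters (6) has $R_{\rm Int}/n\to0$, and hence $\limsup R_{\rm Ext}/n\le0$, almost surely. If all players use it, the distance from $\hat\pi_n$ to $\mathfrak C$ tends to zero almost surely.*

*Proof.* Choose $x$ in (7) so that $N^{-x}=n^{-2}$. The Borel–Cantelli lemma gives $R_{\rm Int}=O(n^{2/3}\ln n)$ almost surely.

For the second claim, fix a player $k$. For $b=(i\to j)$, put
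$$
\hat r_{b,t}=\mathbb 1\{I_t^{(k)}=i\}\big(G^{(k)}(j,\mathbf I^-_{t,k})-G^{(k)}(i,\mathbf I^-_{t,k})\big).\tag{8}
$$
Then $|\hat r_{b,t}|\le1$ and $\mathrm E_t\hat r_{b,t}=\mathrm E_tr_{b,t}=\mathrm E_t\tilde r_{b,t}$. The proof of (7) uses only these two properties of the increments whose sum it bounds (see Remark 2). Hence, almost surely, $\limsup\frac1n\sum_{t\le n}\hat r_{b,t}\le0$ for all $k$ and $b$.

This average is the left side of (2) at $\pi=\hat\pi_n$. So every limit point of $(\hat\pi_n)$ lies in $\mathfrak C$, and compactness of the simplex finishes the proof. ∎

For an unknown horizon, Proposition 4 of [1] claims vanishing regret when $\gamma_t=t^{-1/3}$ and $\eta_t=\gamma_t^3/N^2$. This learning rate decays too quickly, but changing one exponent repairs it.

**Proposition 2.** *Run NR-BEWAS with $\gamma_t=t^{-1/3}$.*

*(i) If $\eta_t=\gamma_t^3/N^2$, $N=2$ and $g_t\equiv(1,0)$, then $R_{\rm Int}\ge n/3$ on every sample path.*

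*(ii) If $\eta_t=\gamma_t^2/N^2$, then for all $n$ and $\rho\in(0,1)$, with probability at least $1-\rho$,*
$$R_{\rm Int}\le n^{2/3}\big(6+N^2\ln(N^4/\rho)\big).$$
*The conclusions of Corollary 1 hold along a single infinite run.*

*Proof.* See Appendix C. ∎

## IV. No-Regret Bandit Follow the Perturbed Leader Strategy

Let $(\mu_a)$ be independent with density $\varphi(w)=\frac\epsilon2e^{-\epsilon|w|}$. NR-BFPLS (Algorithm 2 of [1]) consists of (3) and (4) with $\gamma=\min(1,N\epsilon)$ and
$$
\delta_{a,t}=\Pr\nolimits_\mu\big(a\text{ maximizes }S_{c,t-1}+\mu_c\text{ over }c\big).\tag{9}
$$
The scores and the parameter in [1] are
$$
S_{a,t-1}=\tilde R_{a,t-1}-\kappa\,\sigma_{a,t-1}\sqrt{\ln t},\qquad
\sigma_{a,t-1}^2=\sum_{\tau<t}\frac1{\delta_{a,\tau}},\qquad
\epsilon=\frac{\sqrt{\ln n}}{3\sqrt{Nn}},\tag{10}
$$
where $\kappa=(1+\sqrt{2/N})^{1/2}$. We read the "width" $\epsilon$ of [1] as the parameter of $\varphi$. The summand is printed there with $\delta_{a,t}$, which is not yet defined at that step, so we read it as $\delta_{a,\tau}$.

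Proposition 5 of [1] claims $R_{\rm Int}=O(\sqrt{nN^2\ln N})$. However, (10) penalizes a pair for having had a small weight, and the pair may never recover. We replace (10) by the optimistic rule
$$
S_{(i\to j),t}=\tilde R_{(i\to j),t}+12\epsilon\sum_{s\le t}\frac{p_{i,s}}{p_{j,s}},\qquad
\epsilon=\sqrt{\frac{\ln N}{n}}.\tag{11}
$$

**Proposition 3.**

*(i) With (10), $N=2$ and $n$ divisible by $4$, there are deterministic rewards for which $\Pr(R_{\rm Int}\ge n/8)\to1$ as $n\to\infty$.*

*(ii) With (11), there is an absolute constant $C$ such that, for every $x\ge0$,*
$$\Pr\big(R_{\rm Int}>(C+x)\sqrt{n\ln N}\big)\le N^{-x}.$$
*The conclusions of Corollary 1 hold for this strategy.*

*Proof.* See Appendix D. ∎

The corrected strategy thus improves the order claimed in [1] by a factor of $N$.

## V. Conclusion and Remarks

The main theorem of [1] follows from the fact that $e^{\eta R_{b,t}}/\delta_{b,t+1}$ is a supermartingale after a deterministic discount. The argument extends to decreasing learning rates and to perturbed-leader weights. Propositions 2(ii) and 3(ii) concern modified strategies, necessarily so in view of the counterexamples. All statement numbers of [1] refer to its July 2014 arXiv text. We have not considered its separate uniqueness claims for two special payoff functions.

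## VI. Appendix

### A. Some Auxiliary Results

The function $(e^x-1-x)/x^2=\int_0^1(1-s)e^{sx}\,ds$ is increasing. Evaluating it at $3/2$ and at $3$ gives
$$
e^x\le1+x+x^2\quad(x\le\tfrac32),\qquad e^x\le1+x+2x^2\quad(x\le3).\tag{12}
$$
Within a single trial we drop the index $t$. For $a=(i\to j)$, write $v_a=p_i/p_j$. Since $p_j\ge\beta$ and $p_i\le1-\beta$, we have $v_a\le1/\beta-1$.

**Lemma 1.** *Every strategy of the form (3)–(4) has the following properties.*

*(a) For every $f\in[0,1]^N$,*
$$
\sum_{i\ne j}\delta_{(i\to j)}\,p_i(f_j-f_i)\le\beta.\tag{13}
$$
*In particular, $\sum_a\delta_ar_a\le\beta$.*

*(b) Fix a pair $b$ and let $z_a=r_b-\tilde r_b+\tilde r_a$. Then*
$$
\mathrm E_tz_a=\mathrm E_tr_a,\qquad z_a\le1+\frac1\beta,\qquad
\mathrm E_tz_a^2\le3(1+v_a+v_b)\le\frac6\beta.\tag{14}
$$

*Proof.* (a) Substitute $p_i=(1-\gamma)q_i+\beta$. The part containing $q$ vanishes by (4). What remains is $\beta\sum\delta_{(i\to j)}(f_j-f_i)\le\beta$.

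(b) For $a=(i\to j)$, the estimate $\tilde r_a$ equals $v_a\,g(j)$ if $I=j$, equals $-g(i)$ if $I=i$, and is zero otherwise. Hence
$$
\mathrm E_t\tilde r_a=\mathrm E_tr_a,\qquad -1\le\tilde r_a\le v_a,\qquad
\mathrm E_t\tilde r_a^2\le p_jv_a^2+p_i=v_a(p_i+p_j)\le v_a.
$$
Now use $|r_b|\le1$ and $z_a^2\le3(r_b^2+\tilde r_b^2+\tilde r_a^2)$. ∎

### B. Proof of Proposition 1

If $\gamma>1$, then $R_{\rm Int}\le n\le B$ and there is nothing to prove. Otherwise $\beta=(\ln N/(4Nn))^{1/3}\le\frac12$, and so $\eta=2^{2/3}\beta^2\le\beta$.

Fix a pair $b$ and define
$$
Z_t=\frac{e^{\eta R_{b,t}}}{\delta_{b,t+1}},\qquad Z_0=M.
$$
By (5), $\delta_{b,t+1}=\delta_be^{\eta\tilde r_b}\big/\sum_a\delta_ae^{\eta\tilde r_a}$. Therefore
$$
Z_t=Z_{t-1}\sum_a\delta_ae^{\eta z_a}.
$$
Since $\eta\le\beta$, we have $\eta z_a\le1+\beta\le\frac32$. So (12) and Lemma 1 give
$$
\mathrm E_t\sum_a\delta_ae^{\eta z_a}\le1+\eta\beta+\frac{6\eta^2}\beta\le e^{\eta\theta},
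\qquad \theta:=\beta+\frac{6\eta}\beta.\tag{15}
$$
Thus $e^{-\eta\theta t}Z_t$ is a supermartingale. Weights are at most one, so
$$
\mathrm E\,e^{\eta R_{b,n}}\le\mathrm E\,Z_n\le Me^{\eta\theta n}.
$$
Markov's inequality and a union bound over the $M\le N^2$ pairs yield
$$
\Pr\Big(R_{\rm Int}>\theta n+\frac{(4+x)\ln N}\eta\Big)\le N^{-x}.
$$
Finally,
$$
\theta n\le11\beta n=\frac{11B}{4^{1/3}N}\le3.5B,\qquad \frac{\ln N}\eta=2^{2/3}B\le1.6B.
$$
This proves (7). Integrating the tail gives $\mathrm E\,R_{\rm Int}\le(10+2/\ln N)B\le13B$. ∎

**Remark 2.** The increment $r_b$ of the fixed pair enters only through (14). Those relations remain true if the term $r_b$ in $z_a$ is replaced by any $\mathcal F_t$-measurable variable in $[-1,1]$ with conditional mean $\mathrm E_t\tilde r_b$. Hence (7) also holds with $R_{b,n}$ replaced by the sum of the increments (8).

### C. Proof of Proposition 2

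(i) For $N=2$, equation (4) gives $q_1=\delta_{(2\to1)}$ and $q_2=\delta_{(1\to2)}$. By (3),
$$
D_t:=\tilde R_{(2\to1),t}-\tilde R_{(1\to2),t}=\sum_{s\le t}\big(\tilde g_s(1)-\tilde g_s(2)\big).\tag{16}
$$
With $g_t\equiv(1,0)$ we have $D_t\ge0$ for all $t$. Hence $p_{1,t}\ge\frac12$ for all $t$, and so $D_t\le2t$. Since $\eta_t=1/(4t)$,
$$
q_{2,t}=\frac1{1+e^{\eta_tD_{t-1}}}\ge\frac1{1+e^{1/2}}>\frac13 .
$$
Mixing with the uniform distribution keeps $p_{2,t}>\frac13$. Thus $R_{(2\to1),n}=\sum_tp_{2,t}\ge n/3$.

(ii) We use the standard Jensen argument for decreasing learning rates. Fix $b$ and put
$$
Y_{a,t}=R_{b,t}-\tilde R_{b,t}+\tilde R_{a,t},\qquad
L_t(\lambda)=\frac1\lambda\ln\mathrm E\Big[\frac1M\sum_ae^{\lambda Y_{a,t}}\Big].
$$
By Jensen's inequality, $L_t$ is nondecreasing in $\lambda>0$. Also $L_0\equiv0$.

The weight $\delta_{a,t}$ is proportional to $e^{\eta_tY_{a,t-1}}$, and $Y_{a,t}-Y_{a,t-1}=z_a$. Since $\eta_t=\beta_t^2\le\beta_t$, inequality (15) holds at trial $t$ with $\theta=7\beta_t$. Setting $\eta_0=\eta_1$, we obtain
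$$
L_t(\eta_t)\le L_{t-1}(\eta_t)+7\beta_t\le L_{t-1}(\eta_{t-1})+7\beta_t .
$$
Hence $L_n(\eta_n)\le7\sum_t\beta_t\le6n^{2/3}$. Because $Y_{b,n}=R_{b,n}$, it follows that
$$
\mathrm E\,e^{\eta_nR_{b,n}}\le M\exp(6\eta_nn^{2/3}).
$$
Markov's inequality, a union bound and $1/\eta_n=N^2n^{2/3}$ give the stated bound. Remark 2 applies unchanged, so the proof of Corollary 1 goes through with $\rho=n^{-2}$. ∎

### D. Proof of Proposition 3

(i) Let $n=4m$ be large, so that $\beta=\epsilon$. Take $g_t=(1,0)$ for $t\le m$ and $g_t=(0,1)$ afterwards. With $D_t$ as in (16), the score of $(2\to1)$ minus that of $(1\to2)$ at trial $t$ is
$$
\Delta_t=D_{t-1}+\kappa\sqrt{\ln t}\,\big(\sigma_{(1\to2),t-1}-\sigma_{(2\to1),t-1}\big).
$$
If $\Delta_t\ge0$, then $\delta_{(2\to1),t}\ge\frac12\ge\delta_{(1\to2),t}$ and $p_{1,t}\ge\frac12$. By induction, $\Delta_t\ge D_{t-1}\ge0$ for all $t\le m+1$.

The number of draws of action 1 in the first $m$ trials therefore stochastically dominates a binomial variable with parameters $m$ and $\frac12$. So $D_m\ge m/4$ with probability tending to one. On this event,
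$$
\delta_{(1\to2),m+1}\le\Pr\big(\mu_{(1\to2)}-\mu_{(2\to1)}\ge m/4\big)\le e^{-\epsilon m/8},
$$
and hence $\sigma_{(1\to2),t-1}\ge e^{\epsilon m/16}$ for all $t\ge m+2$.

Let $t\ge m+2$ and suppose that $\Delta_s\ge0$ for all $s<t$. Then $\sigma_{(2\to1),t-1}\le\sqrt{2n}$, and in any case $D_{t-1}\ge-n/\epsilon$. Since $\epsilon m$ has order $\sqrt{n\ln n}$, the term $e^{\epsilon m/16}$ exceeds $\sqrt{2n}+n/\epsilon$ for large $n$. So $\Delta_t\ge0$ as well. Thus $p_{1,t}\ge\frac12$ at every trial, and
$$R_{(1\to2),n}\ge-m+\tfrac32m=n/8 .$$

(ii) The following lemma shows that the update identity for exponential weights holds as an inequality for the perturbed leader.

**Lemma 2.** *Let $\Phi(S)=\mathrm E_\mu\max_a(S_a+\mu_a)$, let $\delta_a(S)$ be the probability that $a$ attains the maximum, and let $\eta=2\epsilon$. For all $S,y\in\mathbb R^M$,*
$$
e^{\eta\Phi(S+y)}\le e^{\eta\Phi(S)}\sum_a\delta_a(S)e^{\eta y_a}.
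$$

*Proof.* Let $F$ be the distribution function of $\varphi$. Ties have probability zero, so dominated convergence gives
$$
\partial_a\Phi(S)=\delta_a(S)=\int\varphi(w)\prod_{c\ne a}F(w+S_a-S_c)\,dw .
$$
Hence $\Phi$ is twice continuously differentiable. Its Hessian $H$ has nonpositive off-diagonal entries and zero row sums. For $h>0$, the bound $\varphi(w-h)\le e^{\epsilon h}\varphi(w)$ gives $\delta_a(S+he_a)\le e^{\epsilon h}\delta_a(S)$, and so $H_{aa}\le\epsilon\delta_a$. For any vector $u$, with $\bar u=\sum_a\delta_au_a$, it follows that
$$
u^{\mathsf T}Hu=\frac12\sum_{a\ne c}|H_{ac}|(u_a-u_c)^2\le2\sum_aH_{aa}(u_a-\bar u)^2\le\eta\Big(\sum_a\delta_au_a^2-\bar u^2\Big).
$$

For $s\in[0,1]$, put $S_a(s)=S_a+\eta^{-1}\ln(1-s+se^{\eta y_a})$ and $u=\eta S'(s)$, so that $u_a'=-u_a^2$. With $\delta$ and $H$ evaluated at $S(s)$, the function $\psi(s)=e^{\eta\Phi(S(s))}$ satisfies
$$
\psi'=\psi\,\bar u,\qquad \psi''=\psi\Big(\bar u^2+\eta^{-1}u^{\mathsf T}Hu-\sum_a\delta_au_a^2\Big)\le0 .
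$$
Therefore $\psi(1)\le\psi(0)+\psi'(0)$, which is the claim. ∎

We now prove (ii). Note that $\epsilon n=(\ln N)/\epsilon=\sqrt{n\ln N}$. If $N\epsilon>1$, play is uniform and $R_{\rm Int}\le n/N\le\epsilon n$. If $\epsilon>1/50$, then $R_{\rm Int}\le n\le50\epsilon n$. We may therefore assume that $\beta=\epsilon$ and $\eta:=2\epsilon\le1/25$.

Fix $b$ and define
$$
Z_t=\exp\big(\eta(R_{b,t}-S_{b,t}+\Phi(S_t))\big).
$$
Since $\Phi(S)\ge S_b$, we have $Z_t\ge e^{\eta R_{b,t}}$. The score $S_a$ increases by $\tilde r_a+6\eta v_a$ in each trial, so Lemma 2 gives
$$
Z_t\le Z_{t-1}\sum_a\delta_a\,e^{\eta z_a}\,e^{6\eta^2(v_a-v_b)}.
$$
Here $\eta z_a\le3$, so (12) and (14) give
$$
\mathrm E_te^{\eta z_a}\le\exp\big(\eta\,\mathrm E_tr_a+6\eta^2(1+v_a+v_b)\big).
$$
The terms in $v_b$ cancel, leaving
$$
\mathrm E_tZ_t\le Z_{t-1}\sum_a\delta_ae^{\eta \xi_a},\qquad \xi_a=\mathrm E_tr_a+6\eta(1+2v_a).
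$$

Since $v_a\le2/\eta-1$, we have $|\xi_a|\le25$. Applying (13) with $f_i=\beta/p_i$ shows that $\sum_a\delta_av_a\le2$. Hence $\sum_a\delta_a\xi_a\le\beta+30\eta\le31\eta$. As $\eta \xi_a\le1$, inequality (12) gives
$$
\mathrm E_tZ_t\le(1+31\eta^2+625\eta^2)Z_{t-1}\le e^{656\eta^2}Z_{t-1}.
$$
Thus $\mathrm E\,e^{\eta R_{b,n}}\le\exp(\eta\Phi(0)+656\eta^2n)$.

By Jensen's inequality, $e^{\epsilon\Phi(0)/2}\le\sum_a\mathrm E\,e^{\epsilon\mu_a/2}=4M/3\le N^3$, so $\Phi(0)\le6(\ln N)/\epsilon$. Markov's inequality and a union bound now show that, with probability at least $1-N^{-x}$,
$$
R_{\rm Int}\le\frac{6\ln N}\epsilon+1312\,\epsilon n+\frac{(2+x)\ln N}{2\epsilon}\le(1319+x)\sqrt{n\ln N}.
$$
For large $n$ the two trivial cases do not occur, and Remark 2 and the proof of Corollary 1 apply unchanged. ∎
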